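# One Audit Plan for Every Decision About a Policy Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing rewards are often audited before anyone has decided how the audits will be used. We ask when one audit plan is best for every later decision about a policy update. We show that a single explicit curve orders plans exactly: one plan has no larger minimax risk under every loss if and only if its curve is nowhere lower. The proportional allocation capped by outcome availability is therefore exactly optimal among independent audit plans, for all losses and at every sample size. This can fail when audits have different prices. If prices differ by a factor $\Lambda$, one plan still serves every decision at $1+\log\Lambda$ times the budget, and this factor is sharp. With no extra budget, serving every confidence level enlarges the error by a worst-case factor of order $\sqrt{\log\Lambda/\log\log\Lambda}$. Finally, at equal prices, auditing $N$ outcomes in a random priority order comes within $O(N^{-1/16})$ of the best adaptive auditor, uniformly over action sets, updates and losses in $[0,1]$.

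## 1 Introduction

Suppose an update's value is the average of two unknown success rates, $h_1$ and $h_2$. One plan audits 30 outcomes of the first action and 70 of the second, in expectation. Another audits 10 and 90. The second plan learns more about $h_2$, so some decision might seem to favor it.

None does. Take the first plan's records. Keep the label of a first-action record with probability $1/4$, give that label to a second-action record with probability $1/28$, and label everything else as the second action. The result is distributed exactly as a 10–90 audit of a system with success rates $(3h_1+h_2)/4$ and $(h_1+3h_2)/4$. This is a different system, but the update has the same value in it. Every worst-case guarantee of the second plan therefore passes to the first.

Earlier results select a plan for a particular criterion. Classical allocation minimizes variance (Neyman, 1934), and exact minimax designs are known for unbiased estimation under squared error (Aronow & Lopatto, 2026). For policy updates with censored feedback, Anonymous (2026) proves that one capped allocation minimizes a bias–noise criterion at every confidence scale. That criterion determines the minimax error radius up to constants.

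This last result suggests a broader question. Audits may be used to accept an update, estimate its value, or weigh an asymmetric cost of harm. Is one plan exactly best for all such uses, and if none is, what does it cost to serve them all?

- **How to compare two plans.** We give a necessary and sufficient condition for one plan to be at least as good under every loss (Section 2).
- **When one plan serves every decision.** We identify the constraints under which such a plan exists, and find its sharp cost when audit prices differ (Section 3).
- **What adaptive auditing adds.** For every bounded loss, a rule that ignores the audited rewards is nearly minimax among adaptive auditors (Section 4).

## 2 When is one audit plan better than another?

### 2.1 Updates, plans, and losses

We use the model of Anonymous (2026), with the law of ordinary feedback known. An update changes the probability of action $a$ by $d_a$. The action's reward $R\in[0,1]$ is missing with probability $p_a$. Keep the finitely many actions with $d_ap_a\neq0$, and put $H=\sum_a|d_a|p_a$. Write a missing reward as $Y=R$ if $d_a>0$ and $Y=1-R$ otherwise, and let $h_a$ be the mean of $Y$. The reward change is a known constant plus $H\theta$, where

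$$\theta=\sum_a\nu_ah_a,\qquad \nu_a=|d_a|p_a/H. \tag{1}$$

Each of $T$ independent interactions produces a missing outcome of action $a$ with probability $r_a=\rho_ap_a>0$. Here $\rho$ is the behavior policy. Every positive probability vector $\nu$, and every positive $r$ with $\sum_ar_a\le1$, can occur: take $p_a=1$ and move all probability away from one additional, fully observed action.

A *plan* is a vector $n$ with $0\le n_a\le Tr_a$. It audits each missing outcome of action $a$ independently with probability $n_a/(Tr_a)$. An interaction thus yields a record $(a,Y)$ with probability $n_a/T$, and a blank otherwise. All other observations have a known law given these records. We write $n(S)=\sum_{a\in S}n_a$, and $|n|$ for the total.

A *loss* $\ell$ assigns a value in $[0,\infty]$ to each pair of a target $\theta$ and a decision. The minimax risk is

$$\operatorname{Risk}_\ell(\nu,n)=\inf_{\text{rules}}\ \sup_{\text{hidden reward laws}}\mathbb E\,\ell(\theta,\text{decision}). \tag{2}$$

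Rules may be biased, nonlinear or randomized. A rule can replace $Y$ by a Bernoulli variable with mean $Y$, so restricting the supremum to Bernoulli rewards leaves (2) unchanged. We make this restriction throughout.

### 2.2 One curve determines the comparison

A proportional sample of size $t$ would contain $t\nu_a$ audits of action $a$. Count how many of these the plan supplies:

$$\Psi_{\nu,n}(t)=\sum_a\min\{n_a,t\nu_a\},\qquad t>0. \tag{3}$$

One family of decisions will play a special role. In *detection at level* $\gamma$, the rule must never raise an alarm when $\theta=0$. Its risk is the largest probability of staying silent when $\theta\ge\gamma$.

**Theorem 1 (Complete comparison of audit plans).** *Fix $T$ and two pairs $(\nu,n)$ and $(\nu',n')$, possibly on different action sets. The following are equivalent.*

1. *$\operatorname{Risk}_\ell(\nu,n)\le\operatorname{Risk}_\ell(\nu',n')$ for every loss $\ell$.*
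2. *The same inequality holds for detection at every level $\gamma\in(0,1]$.*
3. *$\Psi_{\nu,n}(t)\ge\Psi_{\nu',n'}(t)$ for every $t>0$.*
4. *Some row-stochastic matrix $M$ satisfies $\nu'M=\nu$ and $n'M\le n$.*

When these hold with $\nu=\nu'$, we say that $n$ *dominates* $n'$. The matrix $M$ specifies the relabeling in the opening example. It preserves $\theta$ for each hidden law, so it also transfers joint guarantees, such as coverage together with expected interval length. Appendix A.1 gives the proof.

The theorem also covers bandit off-policy evaluation with rewards in $[0,1]$. For a target policy $\pi$ and a known, fully supported logging policy $\rho$, take $\nu=\pi$ and $n=T\rho$. Then $\Psi(t)=\mathbb E_\rho\min\{T,t\pi_A/\rho_A\}$. Thus one evaluation problem is no harder than another under every loss exactly when its importance weight is smaller in convex order.

## 3 When is one plan best for every decision?

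### 3.1 Equal audit prices

With expected audit budget $N>0$, the capped allocation is

$$n_a^*=\min\{Tr_a,\lambda\nu_a\},\qquad |n^*|=\min\Big\{N,\ T\sum_ar_a\Big\}. \tag{4}$$

Other constraints arise when, for example, each reviewer has limited capacity and can check only some actions. Both situations give a *polymatroid*: a set $\{n\ge0:n(S)\le f(S)\text{ for all }S\}$, where $f$ is nondecreasing and submodular with $f(\emptyset)=0$.

**Theorem 2 (One plan for every loss).** *Among plans with $|n|\le N$, the plan $n^*$ is the unique one that dominates all others. More generally, let $\mathcal A$ be a nonempty, compact, convex set of plans that is closed under decreasing coordinates. It contains a plan dominating all its members for every $\nu$ if and only if it is a polymatroid.*

No constant factor or large-sample limit enters this statement. The best use of the records depends on the loss, but the best plan does not.

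### 3.2 Unequal audit prices

Checking a long proof may cost more than checking a number. Let an audit of action $a$ cost $c_a\in[1,\Lambda]$, and call a plan *affordable* if $\sum_ac_an_a\le N$. Affordable plans need not form a polymatroid. We therefore ask how much more must be spent to dominate all of them.

**Theorem 3 (The cost of serving every decision).** *Let $c_{(1)}<\dots<c_{(k)}$ be the distinct prices, and put*

$$\kappa=1+\sum_{i=2}^k\Big(1-\frac{c_{(i-1)}}{c_{(i)}}\Big)\le1+\log\Lambda. \tag{5}$$

*For every $\nu,r,T,N$, some plan of cost at most $\kappa N$ dominates every affordable plan. For each list of prices, no smaller factor works in all instances.*

The dominating plan uses the same $T$ interactions and respects the same availability caps. Only the audit budget grows. Two prices require a factor below two however far apart they are, while finely spaced geometric prices approach $1+\log\Lambda$.

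### 3.3 Keeping the budget fixed

Suppose instead that the budget cannot grow and only the confidence level is undecided. After division by $H$, the criterion of Anonymous (2026) is

$$\mathcal M_z(n)=\max\Big\{\sum_a\nu_au_a:\ 0\le u_a\le\tfrac12,\ \sum_an_au_a^2\le z^2\Big\}. \tag{6}$$

Let $\mathcal R_z$ be its minimum over affordable plans.

**Theorem 4 (The cost of an undecided confidence level).** *Taking the supremum over all instances with prices in $[1,\Lambda]$, as $\Lambda\to\infty$,*

$$\sup\ \inf_{n\ \mathrm{affordable}}\ \sup_{z>0}\ \frac{\mathcal M_z(n)}{\mathcal R_z}=(1+o(1))\sqrt{\frac{\log\Lambda}{\log\log\Lambda}}. \tag{7}$$

To interpret (7), fix an error probability $\delta\le1/4$. Put $z_L^2=\frac38(1-2\delta)\log\frac{1-\delta}{\delta}$ and $z_U^2=\frac12\log\frac4\delta$, so that $z_U\le\sqrt8\,z_L$. The arguments in Appendix A.4 of Anonymous (2026) give two bounds for any allocation. Plan $n$ estimates $\theta$ within $\frac53\mathcal M_{z_U}(n)$ with probability $1-\delta$. An adaptive auditor whose expected counts at $h\equiv\frac12$ are $n$ cannot guarantee a radius below $\frac14\mathcal M_{z_L}(n)$.

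Hence (7) gives, up to absolute constants, the worst-case penalty for learning $\delta$ only after the audits. Adaptive auditing does not remove this penalty.

## 4 Can an adaptive auditor do better?

Return to equal prices. An *adaptive auditor* sees all $T$ interactions and then audits at most $N$ missing outcomes, choosing each after seeing the earlier rewards. It may be tailored to the loss. Let $\operatorname{Risk}^{\rm ad}_\ell$ be the minimax risk over such auditors.

Compare it with priority sampling (Ohlsson, 1998; Duffield et al., 2007). Give each missing outcome an independent uniform variable $U\in(0,1)$ and the priority

$$\frac{|d_a|}{\rho_aU}. \tag{8}$$

Audit the $N$ outcomes of highest priority, or all of them if there are fewer. This order does not depend on the rewards, the missingness rates, the loss or the budget. Let $\operatorname{Risk}^{\rm pri}_\ell$ be the minimax risk from these data.

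**Theorem 5 (One audit order for every bounded loss).** *There is an absolute constant $C$ such that, for every action set, update, behavior policy, $T$, integer $N\ge1$, and loss with values in $[0,1]$,*

$$\operatorname{Risk}^{\rm ad}_\ell\le\operatorname{Risk}^{\rm pri}_\ell\le\operatorname{Risk}^{\rm ad}_\ell+CN^{-1/16}. \tag{9}$$

The upper bound also holds for $\operatorname{Risk}_\ell(\nu,n^*)$.

There is no overlap condition, and the number of actions may exceed $T$. The error may be governed by a few rare outcomes, so a normal approximation to the whole problem is unavailable. As in the opening example, the proof runs the competitor in a different system with the same $\theta$. It passes on the most influential audits unchanged. It generates the remaining answers from one random bit, one Poisson count, or one Brownian path (Appendix A.5).

## 5 Related work

**How experiments are compared.** Blackwell (1953) orders experiments that share a parameter. That order generally cannot rank two plans of equal cost, since each learns more about some $h_a$. Our comparison allows $h$ to change while $\theta$ stays fixed. The equivalence of conditions 3 and 4 in Theorem 1 is classical (Strassen, 1965; see also Renes, 2016). The contribution is their equivalence with the ordering of minimax risks.

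**Which designs are minimax.** Cheng & Li (1983) and Stenger (1989) obtain approximately or asymptotically minimax survey strategies. Aronow & Lopatto (2026) give an exact result for unbiased estimation in a fixed finite population, allowing dependent inclusions. Szegedy (2006) proves near-optimal variance for priority sampling. Ma et al. (2022) determine the squared-error risk of bandit off-policy evaluation up to constants. Harding et al. (2026) determine leading-order risk with priced data sources. Each fixes an error criterion, whereas our comparisons cover all losses and all decision rules.

**When one allocation serves many objectives.** The polymatroid arguments behind Theorem 2 follow Edmonds (1970) and Fujishige (1980). Goel & Meyerson (2006) obtain logarithmic simultaneous approximations through majorization. Banerjee et al. (2026) prove universal optimality of water-filling in online allocation. The expression (5) also appears in competitive booking policies (Ball & Queyranne, 2009).

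**What adaptivity contributes.** Armstrong (2022) gives local asymptotic efficiency bounds over adaptive designs. Tao (2026) studies outcome feedback for squared-error estimation of a common Bernoulli mean. Theorem 5 is uniform over instances and bounded losses. Its proof borrows least favorable submodels (Stein, 1956), Skorokhod's embedding, and the idea of enlarging a sample with an estimate (Axelrod et al., 2020).

## 6 Conclusion

At equal prices, the audit plan can be chosen before the decision problem at no cost in minimax risk among independent plans. For bounded losses, the cost against adaptive auditors vanishes uniformly as the budget grows. Unequal prices impose a sharp logarithmic surcharge.

These are worst-case results with known ordinary feedback and unrestricted hidden means. Adaptivity may still help on a particular system, and we do not give efficient algorithms for the optimal decision rules. The lower bounds use widely separated weights and, in Theorem 4, very small error probabilities. Theorem 5 concerns hard budgets and additive error, and we do not claim that its exponent is optimal.

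## A Full proofs of the main results

### A.1 Proof of Theorem 1

**1 implies 2.** Use the loss that is infinite for an alarm at $\theta=0$, one for silence at $\theta\ge\gamma$, and zero otherwise.

**2 implies 3.** Any possible record sequence containing no reward of one is also possible under $h=0$. A detector must stay silent on these sequences, and it is best to raise an alarm on all others. The detection risk is therefore $(1-\Gamma(\gamma)/T)^T$, where

$$\Gamma(\gamma)=\min\{n\cdot h:\ 0\le h_a\le1,\ \nu\cdot h\ge\gamma\}.$$

Condition 2 gives $\Gamma\ge\Gamma'$. Condition 3 follows from

$$\Psi_{\nu,n}(t)=\min_h\{n\cdot h+t(1-\nu\cdot h)\}=\min_{0\le\gamma\le1}\{\Gamma(\gamma)+t(1-\gamma)\}.$$

**3 implies 4.** Let $X=n_a/\nu_a$ with $a\sim\nu$, and define $X'$ in the same way. Condition 3 says $\mathbb E\min(X',t)\le\mathbb E\min(X,t)$ for all $t$. By Strassen's theorem for the increasing concave order, this is equivalent to the existence of a coupling with $\mathbb E[X'\mid X]\le X$.

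Given such a pair, draw $a$ from its law given $X$ and, independently, $b$ from its law given $X'$. Put $M_{ba}=\mathbb P(a\mid b)$. Then $\nu'M=\nu$ and $(n'M)_a=\nu_a\mathbb E[X'\mid a]\le n_a$.

**4 implies 1.** Turn each record $(a,Y)$ into $(b,Y)$ with probability $n'_bM_{ba}/n_a$, and into a blank otherwise. Leave blanks unchanged. With $h'=Mh$, an interaction now yields $(b,1)$ with probability $n'_bh'_b/T$ and $(b,0)$ with probability $n'_b(1-h'_b)/T$.

These are exactly the records of plan $n'$ under $h'$, and $\nu'\cdot h'=\nu\cdot h$. Any rule for $(\nu',n')$, applied to them, has expected loss at most its own worst-case risk. ∎

### A.2 Proof of Theorem 2

We omit $\nu$ from the notation. Let $n$ be a plan with $|n|\le N$. For $t\le\lambda$,

$$\Psi_n(t)\le\sum_a\min\{Tr_a,t\nu_a\}=\Psi_{n^*}(t).$$

For $t\ge\lambda$, we have $\Psi_n(t)\le|n|\le|n^*|=\Psi_{n^*}(t)$. Thus $n^*$ dominates $n$. If $n$ also dominates $n^*$, equality at $t=\lambda$ forces $n\ge n^*$, and hence $n=n^*$.

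For the second statement we use two facts about a polymatroid (Edmonds, 1970). First, its maximal elements below any given nonnegative vector all have the same total. Second, it is the downward closure of the convex hull of its greedy vectors. A greedy vector satisfies $x(S)=f(S)$ on every initial segment $S$ of some ordering of the actions.

Suppose $\mathcal A$ is a polymatroid, and fix $t_1<\dots<t_J$. Starting from $x^0=0$, choose $x^j\ge x^{j-1}$ maximal in $\{x\in\mathcal A:x\le t_j\nu\}$. For $n\in\mathcal A$, the vector $\min(n,t_j\nu)$ lies in this set. Therefore $\Psi_{x^J}(t_j)\ge|x^j|\ge\Psi_n(t_j)$. By compactness and the finite intersection property, one plan satisfies these inequalities for all $t$.

Conversely, put $f(S)=\max_{n\in\mathcal A}n(S)$. Order the actions arbitrarily, take $\nu_a\propto\epsilon^a$, and let $x^\epsilon$ be a dominating plan. Comparing curves at $t=T/\nu_i$ gives

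$$x^\epsilon(\{1,\dots,i\})\ge f(\{1,\dots,i\})-T\epsilon/(1-\epsilon).$$

A limit point as $\epsilon\to0$ is thus a greedy vector $x\in\mathcal A$. Choosing an ordering with initial segments $S\cap S'$ and $S\cup S'$ gives

$$f(S)+f(S')\ge x(S)+x(S')=f(S\cap S')+f(S\cup S').$$

So $f$ defines a polymatroid containing $\mathcal A$. All its greedy vectors lie in $\mathcal A$, so the two sets coincide. ∎

### A.3 Proof of Theorem 3

Put $c_{(0)}=0$ and $S_i=\{a:c_a\ge c_{(i)}\}$. The cost of any plan $x$ is

$$\sum_{i=1}^k(c_{(i)}-c_{(i-1)})\,x(S_i). \tag{10}$$

**Construction.** Let $g^t$ maximize $|g|$ among affordable plans with $g\le t\nu$. Then $|g^t|$ is nondecreasing in $t$, and $\Psi_n(t)\le|g^t|$ for every affordable $n$.

Fix $t_1<\dots<t_J$ and set $x^0=0$. Obtain $x^j$ from $x^{j-1}$ by adding audits, cheapest first, within the limits $\min\{Tr_a,t_j\nu_a\}$. Stop when $|x^j|=|g^{t_j}|$. No audit is ever removed, so $\Psi_{x^J}(t_j)\ge|g^{t_j}|$ for every $j$.

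If $x^J(S_i)>0$, let $j$ be the last stage that adds audits in $S_i$. After that stage every cheaper action is at its limit. Hence $x^j$ has at least as many audits outside $S_i$ as $g^{t_j}$ has. Their totals agree, so

$$x^J(S_i)=x^j(S_i)\le g^{t_j}(S_i)\le N/c_{(i)}.$$

By (10), $x^J$ costs at most $\kappa N$. Compactness gives a plan within this cost that satisfies $\Psi(t)\ge|g^t|$ for all $t$, and Theorem 1 applies. The inequality in (5) follows from $1-1/y\le\log y$.

**Sharpness.** Take one action per price, with $\nu_i\propto\epsilon^{-i}$ and caps $Tr_i\ge N$. At $t=N/(c_{(i)}\nu_i)$, spending the whole budget on action $i$ gives $\Psi(t)=N/c_{(i)}$. The cheaper actions together contribute at most $\epsilon/(1-\epsilon)$ times this amount to any plan's curve. A dominating plan must therefore satisfy

$$x(S_i)\ge\Big(1-\frac{\epsilon}{1-\epsilon}\Big)\frac N{c_{(i)}}\qquad\text{for every }i.$$

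Substitute in (10) and let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 4

If auditing every outcome is affordable, that plan is optimal at all scales. Assume it is not.

**Small scales share an optimal plan.** Put $z_0^2=N/(4\Lambda)$ and $n^0_a=\min\{Tr_a,\lambda\nu_a/\sqrt{c_a}\}$, with $\lambda$ chosen to make the cost $N$. For $z<z_0$, the maximizer in (6) for $n^0$ is $u_a=\min\{1/2,\zeta\nu_a/n_a^0\}$, where $\zeta$ is determined by $\sum_an^0_au_a^2=z^2$.

Set $\xi=(\zeta/\lambda)^2$. Then $u_a^2\ge\min\{1/4,\xi c_a\}$, with equality for actions below their caps. If $\xi>1/(4\Lambda)$, then $u_a^2\ge c_a/(4\Lambda)$ for all $a$, contradicting $z<z_0$. Hence $u_a^2\ge\xi c_a$, with equality below the caps. Every affordable $n$ therefore satisfies

$$\sum_a(n_a-n_a^0)u_a^2\le\xi\sum_a(n_a-n_a^0)c_a\le0.$$

So $u$ is feasible in (6) for $n$, and $\mathcal M_z(n^0)=\mathcal R_z$.

**Upper bound.** Let $k\ge2$ be the least integer with $k^{k-1}\ge\Lambda$. For $1\le i<k$, let $n^i$ be optimal at $z_i=k^{i/2}z_0$. Let $\bar n$ be the average of $n^0,\dots,n^{k-1}$. Since $\bar n\ge n^i/k$, we have $\mathcal M_z(\bar n)\le\mathcal M_{\sqrt kz}(n^i)$. Rescaling $u$ shows that $\mathcal M_z(n)/z$, and hence $\mathcal R_z/z$, is nonincreasing in $z$.

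For $z<z_0$, these facts give $\mathcal M_z(\bar n)\le\sqrt k\,\mathcal R_z$. For $z_{i-1}\le z\le z_i$, they give

$$\mathcal M_z(\bar n)\le\frac{\sqrt kz}{z_i}\mathcal R_{z_i}\le\sqrt k\,\mathcal R_z.$$

For $z\ge z_{k-1}$ we have $z^2\ge N/4$, so every affordable plan has $\mathcal M_z=1/2$. Finally, $k\sim\log\Lambda/\log\log\Lambda$.

**Lower bound.** Write $\omega=\log k$, and now let $k$ be the largest integer with $(k\omega^4)^{k-1}\le\Lambda$. Again $k\sim\log\Lambda/\log\log\Lambda$. Take $k$ actions with

$$c_i=(k\omega^4)^{i-1},\qquad\nu_i\propto(\omega\sqrt k)^{-i},\qquad N=k\Lambda,\qquad Tr_i\ge N.$$

Every affordable $n$ has an action $i$ with $c_in_i\le N/k$. At $z^2=N/(4kc_i)$, taking $u_i=1/2$ and all other coordinates zero shows that $\mathcal M_z(n)\ge\nu_i/2$.

Compare the plan that spends $N$ on the actions $l\le i$, with counts proportional to $\nu_l/\sqrt{c_l}$. By Cauchy–Schwarz and $\nu_l\sqrt{c_l}\propto\omega^l$,

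$$\mathcal R_z\le\frac z{\sqrt N}\sum_{l\le i}\nu_l\sqrt{c_l}+\frac12\sum_{l>i}\nu_l\le\frac{\nu_i}{2\sqrt k}\big(1+O(1/\omega)\big).$$

This proves (7). Since $z^2\ge1/4$, this scale equals $z_L$ for some $\delta\le1/4$, as the interpretation in Section 3.3 requires. ∎

### A.5 Proof of Theorem 5

The first inequality holds because priority sampling is itself an allowed auditor. For the second, we may assume that $N$ exceeds an absolute constant. All implied constants are absolute, and the *cost* of a replacement is its total variation error. Put

$$\epsilon=N^{-1/8},\qquad A=\epsilon^{-5},\qquad L=\epsilon^{-11/2},\qquad N'=N-N^{2/3}.$$

The total cost will be $O(\sqrt\epsilon)$. We use three standard bounds.

- **(a)** $\operatorname{TV}(\mathrm{Bin}(k,p),\mathrm{Poi}(kp))\le p$ (Barbour & Hall, 1984).
- **(b)** By Pinsker's inequality, $\operatorname{TV}(\mathrm{Poi}(y),\mathrm{Poi}(y'))\le|y-y'|/\sqrt y$ and $\operatorname{TV}(\mathcal N(y,v),\mathcal N(y',v'))=O(|y-y'|/\sqrt v+|v-v'|/v)$.
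- **(c)** A sum of independent centered variables $X_i$ with total variance $s^2$ is within Wasserstein-1 distance $\sum_i\mathbb E|X_i|^3/s^2$ of $\mathcal N(0,s^2)$ (Goldstein, 2010). By infinite divisibility, a compound Poisson variable with jumps in $[-2,2]$ is therefore within distance $2$ of the normal law with the same mean and variance.

#### A.5.1 Reduction to a simulation

If $T\le N$ or $T\sum_ar_a\le N'$, priority sampling audits every missing outcome except with probability at most $N^{-1/3}$, by Chebyshev's inequality. It can then run any adaptive auditor. In these cases $n^*$ also audits everything.

Otherwise let $n$ be the capped allocation (4) with budget $N'$. Since $\nu_a/r_a\propto|d_a|/\rho_a$, this plan can be implemented by auditing all outcomes above a fixed priority. There are more than $N$ such outcomes with probability at most $N^{-1/3}$. Also $n^*$ dominates $n$. It thus suffices to prove

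$$\operatorname{Risk}_\ell(\nu,n)\le\operatorname{Risk}^{\rm ad}_\ell+O(\sqrt\epsilon). \tag{11}$$

We may split an action into copies, dividing $\nu_a,r_a,n_a$ in the same proportions. By Theorem 1 this leaves the left side unchanged. It cannot increase the right side, because an auditor can ignore the copy labels.

Fix an adaptive auditor. From the records of plan $n$, we will construct arrivals and audit answers for it. For each $h$, at cost $O(\sqrt\epsilon)$, these will be distributed as if a random vector $h'$ with $\nu\cdot h'=\nu\cdot h$ were drawn first and the auditor were then run under $h'$. The vector $h'$ may depend on $h$, but the construction may not. Returning the auditor's decision then proves (11).

Call $x_a=\nu_a/n_a$ the *leverage* of action $a$. The uncapped actions $\mathcal U=\{a:n_a<Tr_a\}$ all have the smallest leverage, $1/\lambda$. Every missing outcome of any other action is audited.

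Sort the actions by decreasing leverage. After splitting, take the first $J=1+\lceil3\epsilon^{-1}\log N\rceil$ consecutive blocks, each with exactly $L$ expected audits. Note that $JL=o(\epsilon N)$. Call a block *flat* if its leverages differ by a factor of at most $1+\epsilon$.

#### A.5.2 When no block is flat

Every leverage in the first block $\mathcal B$ is then at least $(1+\epsilon)^{J-1}/\lambda\ge N^2/\lambda$. In contrast, $\nu(\mathcal U)\le N/\lambda$.

Show the auditor the true arrivals, and answer truthfully outside $\mathcal U$. Answer every audit in $\mathcal U$ with the same bit. This bit is the reward of a uniformly chosen outcome from $\mathcal B$, or zero if there is none.

The empirical mean on $\mathcal B$ differs from $\bar h=\sum_{\mathcal B}n_ah_a/L$ by $O(L^{-1/2})$ in expectation. At that cost, we may replace the bit by an independent Bernoulli$(\bar h)$ variable.

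Suppose the bit is zero; the other case is symmetric. At cost $1/N$, we may assume $1-\bar h\ge1/N$. Set $h'=0$ on $\mathcal U$, set $h'_a=h_a+\xi(1-h_a)$ on $\mathcal B$, and leave the other means unchanged, where

$$\xi=\frac{\sum_{\mathcal U}\nu_ah_a}{\sum_{\mathcal B}\nu_a(1-h_a)}\le\frac1{NL(1-\bar h)}\le1.$$

Then $\nu\cdot h'=\nu\cdot h$. The rewards on $\mathcal B$ under $h$ and $h'$ can be coupled with $\xi L(1-\bar h)\le1/N$ expected disagreements. This completes the case.

#### A.5.3 A pilot estimate when some block is flat

Rescale $\nu$ so that the largest leverage in a flat block is one. Define

$$\mathcal F=\{a:x_a>1\},\qquad\mathcal E=\{a:x_a\le1\},\qquad\mathcal B=\{a:(1+\epsilon)^{-1}\le x_a\le1\}.$$

Every action in $\mathcal F$ is capped. Moreover, $n(\mathcal F)\le JL$, $n(\mathcal B)\ge L$, and $N\le(1+\epsilon)n(\mathcal E)$.

Pass the outcomes of $\mathcal F$ to the auditor unchanged, and set $h'=h$ there. At all other positions, draw fresh arrivals from their conditional law. It remains to answer audits in $\mathcal E$ while preserving

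$$\phi=\sum_{\mathcal E}n_ax_ah_a\in[0,\Phi],\qquad\text{where }\Phi=\sum_{\mathcal E}n_ax_a\ge L/2.$$

Sums over actions below run over $\mathcal E$.

Given the records from $\mathcal F$, the other true records are independent and identically distributed. Read a Poisson number of them, with mean $(1-\epsilon)(T-n(\mathcal F))$. By Chebyshev's inequality, enough are available except with probability $O(1/(\epsilon^2T))$. At that cost, random splitting gives a *pilot* Poisson sample on $\mathcal E$ of intensity $\epsilon n$ and a *main* one of intensity $(1-2\epsilon)n$. They are independent of each other and of everything passed to the auditor so far.

Define the largest variance compatible with $\phi$:

$$V^*=\max\Big\{\sum_an_ax_a^2g_a(1-g_a):\ 0\le g_a\le1,\ \sum_an_ax_ag_a=\phi\Big\}\le\min\{\phi,\Phi-\phi\}.$$

Summing over pilot records, let $\phi_0=\Phi\sum x_aY/\sum x_a$, or zero if the pilot is empty. Put $e=|\phi-\phi_0|$. The denominator is at least $\epsilon\Phi/2$ on an event $\Omega$ of probability $1-O(1/(\epsilon L))$.

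With $p=\phi/\Phi$ and $g_a=(h_a+p)/2$,

$$\mathbb E[(Y-p)^2\mid a]\le h_a(1-p)+(1-h_a)p\le4g_a(1-g_a).$$

This $g$ is feasible in the definition of $V^*$. Hence the pilot sum $\sum x_a(Y-p)$ has mean zero and variance at most $4\epsilon V^*$. It follows that

$$\mathbb E[e^2\mathbf 1_\Omega]\le16V^*/\epsilon. \tag{12}$$

At cost $O(\epsilon)$, assume that $\Omega$ holds and $e^2\le V^*/\epsilon^2$. Condition on the pilot. Exchanging zeros and ones on $\mathcal E$ if necessary, assume $\phi_0\le\Phi/2$.

Choose $\mu\in[0,1/2]$ so that $b_a=(1/2-\mu/x_a)_+$ satisfies $\sum_an_ax_ab_a=\phi_0$. Set

$$I_a=x_a^2b_a(1-b_a)=(x_a^2/4-\mu^2)_+,\qquad V=\sum_an_aI_a.$$

These quantities are known from the pilot. We have $x_a(1-2b_a)\le2\mu$, with equality whenever $b_a>0$. For Bernoulli rewards with any mean vector $g$, the identity $\mathbb E_g[(Y-b_a)^2\mid a]=b_a(1-b_a)+(1-2b_a)(g_a-b_a)$ therefore gives

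$$\sum_an_ax_a^2g_a(1-g_a)\le\sum_an_ax_a^2\,\mathbb E_g[(Y-b_a)^2\mid a]\le V+2\mu\Big(\sum_an_ax_ag_a-\phi_0\Big). \tag{13}$$

In particular, $V^*\le V+e$. Solving $e^2\le(V+e)/\epsilon^2$ yields

$$e\le\sqrt V/\epsilon+\epsilon^{-2}. \tag{14}$$

#### A.5.4 Small variance: one Poisson count

Suppose $V<A$. Apply (13) with $g_a=\min\{\phi_0/\nu(\mathcal B),1/2\}$ on $\mathcal B$ and zero elsewhere. This gives $V\ge\frac14\min\{\phi_0,L/4\}$. Thus $\phi_0\le4A$, and (14) gives $\phi\le5A$.

Set $h'_a=\phi/\nu(\mathcal B)\le10\sqrt\epsilon$ on $\mathcal B$, and $h'_a=0$ on the rest of $\mathcal E$. This preserves $\phi$. Answer zero on $\mathcal E\setminus\mathcal B$.

The auditor needs at most $k=\lceil(1+\epsilon)n(\mathcal B)\rceil$ answers from $\mathcal B$, except with probability $O(1/(\epsilon^2L))$. Indeed, if all of $\mathcal B$ is capped, Chebyshev's inequality bounds its number of arrivals. Otherwise $\mathcal B=\mathcal E$, and $k\ge N$.

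It is enough to generate the number of ones among $k$ answers and place them uniformly at random. By (a), this number may be replaced by a $\mathrm{Poi}(\beta\phi)$ variable, truncated at $k$, at cost $O(\sqrt\epsilon)$. Here $\beta=k/\nu(\mathcal B)\in[1,1+3\epsilon]$.

Retain each reward of one in the main sample with probability $x_a$. The retained count is $\mathrm{Poi}((1-2\epsilon)\phi)$. Add an independent $\mathrm{Poi}((\beta-1+2\epsilon)\phi_0)$ variable. The resulting mean differs from $\beta\phi$ by at most $5\epsilon e$.

If $\phi=0$, then $e=0$ and there is no error. Otherwise (b) bounds the cost by $5\epsilon e/\sqrt\phi$. By (12) and $V^*\le\min\{\phi,\Phi-\phi\}$, its average over pilots is $O(\sqrt\epsilon)$.

#### A.5.5 Large variance: one Brownian path

Suppose $V\ge A$. Then (14) gives $e\le2\sqrt V/\epsilon\le2\epsilon^{3/2}V$.

**Generating answers.** Let $W$ be a Brownian motion with drift $\tau$, where $|\tau|\le1/2$. To answer an audit of action $a$, continue the path until its increment leaves $(-x_ab_a,\,x_a(1-b_a))$. Answer one if it leaves at the upper end. If $b_a=0$, answer zero immediately. By the strong Markov property, each answer is a fresh Bernoulli variable. Its mean $g_a(\tau)$ is continuous in $\tau$.

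Let $\sigma_a$ be the time used. Apply Dynkin's formula to $f(y)=(y+x_ab_a)(x_a(1-b_a)-y)$. Since $f(0)=I_a$, $f''=-2$, and $|f'|\le1$ on the interval,

$$\frac{I_a}{1+|\tau|}\le\mathbb E\sigma_a\le\frac{I_a}{1-|\tau|}. \tag{15}$$

The same calculation bounds the mean exit time from any starting point by $1/2$. The Markov property then gives $\mathbb E\sigma_a^2=2\,\mathbb E\int_0^{\sigma_a}(\sigma_a-t)\,dt\le\mathbb E\sigma_a$.

Optional stopping gives $x_a(g_a(\tau)-b_a)=\tau\,\mathbb E\sigma_a$. By (15) and the intermediate value theorem, some drift satisfies $\sum_an_ax_ag_a(\tau)=\phi$, with

$$|\tau|\le2e/V\le4/(\epsilon\sqrt V),\qquad|\tau V-(\phi-\phi_0)|\le2\tau^2V. \tag{16}$$

Fix this drift and set $h'_a=g_a(\tau)$.

**Bounding the time used by any auditor.** The value $I_a$ is nondecreasing in leverage. Every uncapped action therefore attains the minimum $I_*$ over $\mathcal E$. Whatever the auditor chooses,

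$$\sum_{\text{audits in }\mathcal E}I_a\le NI_*+\sum_{\text{arrivals in }\mathcal E}(I_a-I_*). \tag{17}$$

Only capped actions contribute to the last sum. Its mean is thus $V-n(\mathcal E)I_*$, and its variance is at most $V$. Also $(N-n(\mathcal E))I_*\le\epsilon V$. The right side of (17) is therefore at most $(1+2\epsilon)V$, except with probability $1/(\epsilon^2V)$.

Condition on arrivals satisfying this bound. By (15), the conditional means of the successive exit times sum to at most $(1+3\epsilon)V$, and so do their conditional variances. Apply Chebyshev's inequality to the centered martingale. The total time is at most $S=(1+4\epsilon)V$, except with probability $O(1/(\epsilon^2V))$. If the time exceeds $S$, answer arbitrarily.

Given $W_S$, the path on $[0,S]$ is a Brownian bridge whose law does not involve $\tau$. It remains to approximate $W_S\sim\mathcal N(\tau S,S)$ from the main sample.

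**Generating the endpoint.** Summing over that sample, put

$$Z=\frac1{1-2\epsilon}\sum x_a(Y-b_a).$$

This is compound Poisson, with mean $\phi-\phi_0$ and jumps in $[-2,2]$. By (13), its variance $s^2$ is at most $(V+e)/(1-2\epsilon)\le(1+3\epsilon)V$. Hence $S-s^2\ge\epsilon V$. The sum $\widehat s^{\,2}$ of its squared jumps has mean $s^2$ and variance at most $4s^2$.

Add centered Gaussian noise of variance $(S-\widehat s^{\,2})_+$ to $Z$. Applying (b) conditionally on the sample, we may replace this variance by $S-s^2$ at cost $O(1/(\epsilon\sqrt V))$.

By (c), $Z$ can be coupled to $\mathcal N(\phi-\phi_0,s^2)$ with mean absolute difference at most two. After the noise is added, (b) turns this into a total variation error of $O(1/\sqrt{\epsilon V})$. At these costs, the noisy statistic has law $\mathcal N(\phi-\phi_0,S)$.

Multiply it by $S/V$ and use the result as the endpoint. By (b) and (16), its further distance from $\mathcal N(\tau S,S)$ is

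$$O(\epsilon+\tau^2\sqrt V)=O\Big(\epsilon+\frac1{\epsilon^2\sqrt A}\Big)=O(\sqrt\epsilon).$$

Every case has total cost $O(\sqrt\epsilon)=O(N^{-1/16})$. This proves (11) and the theorem. ∎
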